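# Worst-Case Noise for Channels with Synchronization Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity bounds for noisy channels with synchronization errors usually model the noise as a memoryless second stage. We ask how much is lost when only the average strength of that stage is known. The input is binary, the noise is an arbitrary sequence chosen independently of the input and of the synchronization errors, and the encoder and decoder may share a random key. For BPSK over the deletion channel with deletion probability $0<d<1$ and additive noise of power $\sigma^2\ge1$, we show that the worst-case capacity is within universal constant factors of
$$\frac{1-d}{d\,\sigma^4}\,\ln^2\!\big(1+\sigma\sqrt d\big).$$
For fixed $d$ and $\sigma\to\infty$ this has order $\sigma^{-4}\ln^2\sigma$, whereas white Gaussian noise leaves a capacity of order $\sigma^{-2}$. The upper bound comes from a stationary Gaussian noise with a $1/f$-type spectrum. The order $\sigma^{-4}\ln^2\sigma$ holds for every fixed symmetric synchronization channel with bounded, nonconstant output length per symbol and nonzero mean response. For the deletion channel with fixed $d$, we also treat two discrete impairments. As the fraction of substitutions tends to $1/2$, memory in the noise costs nothing to first order. As the unerased fraction $\eta$ tends to $0$, memory in the erasures costs a factor that is unbounded but at most $\eta^{-o(1)}$.

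## I. Introduction

A receiver with an imperfect clock usually also faces noise. Rahmati and Duman [1] model this as a cascade: a synchronization error channel in the sense of Dobrushin [2], followed by memoryless substitutions, erasures or additive white Gaussian noise (AWGN). They bound the capacity of the cascade from below by that of the first stage, minus a single-letter penalty for the second. We ask whether the memorylessness of the second stage matters. *Among all noises of a given average strength, is the memoryless one close to the worst?*

With perfect timing the answer is yes. A shared interleaver and scrambler make any pattern of substitutions or erasures as harmless as a random one [10]. For binary inputs with additive noise, the worst noise is only moderately worse than AWGN [11]. Interleaving and scrambling, however, require the receiver to know which symbol is which.

We find that, after deletions, the three impairments of [1] behave in three different ways. The table gives capacities in nats per input symbol, for a fixed $d\in(0,1)$ and strong noise.

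| Second stage | Memoryless noise | Worst-case noise |
|---|---|---|
| flipped fraction $(1-\theta)/2$, $\theta\to0$ | $\sim(1-d)\theta^2/2$ | $\sim(1-d)\theta^2/2$ |
| unerased fraction $\eta\to0$ | $\Theta(\eta)$ | $\eta^{1+o(1)}$ and $O\big(\eta/\ln\ln\frac1\eta\big)$ |
| additive power $\sigma^2\to\infty$ | $\Theta(\sigma^{-2})$ for AWGN | $\Theta(\sigma^{-4}\ln^2\sigma)$ |

The last row is our main result. For BPSK, any positive deletion probability changes the exponent of the worst-case capacity at low signal-to-noise ratio (SNR). The change sets in when the SNR falls to the order of $d$.

Earlier bounds for the cascade [1], [3], [4], surveyed in [5], concern memoryless noise. So does the recent improvement of [1] by Aghajan and Duman [6]. Morozov and Duman [8] allow memory in the synchronization errors themselves. The closest low-SNR work is that of Huang, Niesen and Gupta [7]. They show that deletions and duplications do not reduce the capacity per unit received energy under AWGN, using sparse pulses rather than BPSK. Khanna and Sudan [9] combine random or adversarial delay and noise in a continuous-time model, and ask whether its capacity is finite. Worst-case additive noise has been studied with perfect timing in [11], [12]. We know of no earlier determination of the worst-case order in the presence of random deletions.

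Several ideas are borrowed. The quadratic dependence on SNR resembles that of non-peaky signals on wideband fading channels [13], [14]. Controlling the smoothness of a random walk by its entropy increments is a known technique [15]; we apply it to arbitrary changes of measure of the timing process. Frequency hopping with noncoherent detection is a classical defence against jamming [16], and our coding lemma is a form of the mismatched-metric bound [17].

Section II defines the models and Section III proves two general lemmas. Section IV states the results for substitutions and erasures, whose proofs are in the appendices. Section V treats additive noise, Section VI gives numerical values, and Section VII concludes.

## II. Channel Models

### A. Symmetric Synchronization Error Channels

Let $\xi_1,\xi_2,\dots$ be i.i.d. strings over $\{\pm1\}$, possibly empty, of length at most $\bar k$ and with law $p$. On input $x\in\{\pm1\}^n$, the first stage outputs the concatenation $Y$ of $x_1\xi_1,\dots,x_n\xi_n$. This describes every binary Dobrushin channel with bounded output length that commutes with a change of sign.

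Write $\tau_i=|\xi_1|+\dots+|\xi_i|$ and $M=\tau_n$, and set $Y_j=0$ for $j\notin[1,M]$. The relevant parameters are
$$r=E|\xi|>0,\qquad D=\frac{\operatorname{Var}|\xi|}{r}\le\bar k,\qquad \alpha=\frac1r\Big|E\sum_k\xi(k)\Big|.$$
We call $\alpha$ the mean response. The deletion channel has $r=1-d$, $D=d$ and $\alpha=\bar k=1$.

### B. Noise of a Given Strength

The receiver sees $Z_1,\dots,Z_M$, produced in one of three ways.

| Noise | Output | Cost $\mathsf c(N_j)$ | Budget $\Gamma$ | Capacity |
|---|---|---|---|---|
| substitution | $Y_jN_j$, $N_j\in\{\pm1\}$ | $(1-N_j)/2$ | $(1-\theta)/2$ | $C_{\rm sub}(\theta)$ |
| erasure | $Y_jN_j$, $N_j\in\{0,1\}$ | $1-N_j$ | $1-\eta$ | $C_{\rm ers}(\eta)$ |
| additive | $Y_j+N_j$ | $N_j^2$ | $\sigma^2$ | $C_{\rm add}(\sigma)$ |

A deterministic sequence $N$ is *admissible* at blocklength $n$ if $\sum_{j\le m}\mathsf c(N_j)\le\Gamma m$ for all $m\ge rn/2$. The *worst-case capacity* is the supremum of the rates of codes with a shared random key whose average error probability tends to zero uniformly over admissible $N$.

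Consider a random noise, independent of everything else, whose average cost converges almost surely to a constant below $\Gamma$. It is admissible with probability tending to one. Fixing the best key and applying Fano's inequality gives
$$\text{worst-case capacity}\ \le\ \text{ordinary capacity under that noise}\ \le\ \limsup_n\frac1n\max_{P_X}I(X;Z).\tag{1}$$
Our lower bounds therefore hold without a key for each such noise. Our upper bounds hold even if both ends know the law of the noise.

## III. Entropy and Coding Bounds

The first lemma says that, whatever the input, the increments of $Y$ are sub-Gaussian up to a factor polynomial in $n$. Suppose $D>0$, and fix possible strings $\xi',\xi''$ with $g=|\xi''|-|\xi'|>0$. On $\ell^2(\mathbb Z)$, let $(Tf)(t)=f(t-1)$ and $\nabla=I-T^g$.

**Lemma 1.** *If $D>0$, there is $\Delta>0$, depending only on $p$, such that for every input $x$ and every real $\beta\in\ell^2(\mathbb Z)$,*
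$$\ln E\,e^{\langle\beta,\nabla Y\rangle}\le\frac4\Delta\|\beta\|^2+\frac12\ln(\bar kn+1).$$
*For the deletion channel one may take $\Delta=d$.*

*Proof.* Let $P$ be the law of $(\xi_1,\dots,\xi_n)$ and let $Q\ll P$. Entropies below are under $Q$. For $\xi$ in the support of $p$, put
$$f_{i,\xi}(t)=\sqrt{Q(\tau_{i-1}=t,\ \xi_i=\xi)/p(\xi)},\qquad a_i(t)=\sqrt{Q(\tau_i=t)}.$$
With $k$ running from $1$ to $|\xi|$,
$$E_QY_j=\sum_{i,\xi,k}x_i\,\xi(k)\,p(\xi)f_{i,\xi}(j-k)^2,\qquad \sum_{i,\xi,k}p(\xi)f_{i,\xi}(j-k)^2\le1 .$$
Factor the differences of squares in $E_Q(\nabla Y)_j$, apply Cauchy–Schwarz and sum over $j$. This gives
$$\|E_Q\nabla Y\|^2\le4\sum_i\sum_\xi p(\xi)\,|\xi|\,\|\nabla f_{i,\xi}\|^2.\tag{2}$$

Define
$$K_i^-=\mathrm{KL}(Q_{\tau_{i-1}\xi_i}\,\|\,Q_{\tau_{i-1}}\times p),\qquad K_i^+=\mathrm{KL}(Q_{\tau_i\xi_i}\,\|\,Q_{\tau_i}\times p).$$
The chain rule gives $\sum_iK_i^-\le\mathrm{KL}(Q\|P)$. The pairs $(\tau_{i-1},\xi_i)$ and $(\tau_i,\xi_i)$ determine each other, so $K_i^+-K_i^-=H(\tau_i)-H(\tau_{i-1})$. Hence
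$$\sum_i(K_i^-+K_i^+)\le2\,\mathrm{KL}(Q\|P)+\ln(\bar kn+1).\tag{3}$$

Fix $i$, and let $e_\xi^-=\|f_{i,\xi}-a_{i-1}\|$ and $e_\xi^+=\|T^{|\xi|}f_{i,\xi}-a_i\|$. The inequality $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')$ gives $\sum_\xi p(\xi)(e_\xi^\pm)^2\le K_i^\pm$. By the triangle inequality,
$$\|\nabla f_{i,\xi''}\|\le\|f_{i,\xi''}-f_{i,\xi'}\|+\|T^{|\xi'|}f_{i,\xi'}-T^{|\xi''|}f_{i,\xi''}\|\le e^-_{\xi'}+e^-_{\xi''}+e^+_{\xi'}+e^+_{\xi''}.$$
For any other $\xi$ we have $\|\nabla f_{i,\xi}\|\le\|\nabla f_{i,\xi''}\|+2(e_\xi^-+e_{\xi''}^-)$. The support of $p$ is finite, so for some $\Delta>0$,
$$\sum_\xi p(\xi)\,|\xi|\,\|\nabla f_{i,\xi}\|^2\le\frac2\Delta(K_i^-+K_i^+).\tag{4}$$
For the deletion channel only $\xi''$ contributes. Cauchy–Schwarz then gives the coefficient $(1-d)\big(\frac2d+\frac2{1-d}\big)=\frac2d$.

Combining (2)–(4),
$$\langle\beta,E_Q\nabla Y\rangle\le\frac4\Delta\|\beta\|^2+\frac\Delta{16}\|E_Q\nabla Y\|^2\le\frac4\Delta\|\beta\|^2+\mathrm{KL}(Q\|P)+\frac12\ln(\bar kn+1).$$
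The Gibbs variational principle finishes the proof. ∎

The second lemma reduces achievability to a single *frame* of $n_0$ inputs, with output length $M_0$. A *scheme* consists of:

- a key $V$ and a random variable $U$ that together determine the input of the frame;
- an integer $h$ and an event $\mathcal G\subseteq\{M_0\ge h\}$ determined by $\xi_1,\dots,\xi_{n_0}$;
- a metric $q(V,U,z)>0$, defined on strings $z$ of $h$ outputs, with $E[q(V,U,z)\mid V]\le1$ for every $z$.

**Lemma 2.** *Write $\mathsf c(N)=\sum_{j\le h}\mathsf c(N_j)$ and $q=q(V,U,Z_1^h)$. Suppose there are constants $C,\lambda\ge0$ and $\gamma$ such that, for every $N$, we have $(\ln q)^2\le C(1+\mathsf c(N))$ on $\mathcal G$ and*
$$E[\ln q\mid\mathcal G]\ge\gamma-\lambda\,\mathsf c(N).$$
*Then the worst-case capacity is at least*
$$R=\frac{P(\mathcal G)\gamma-H(M_0)-\ln2}{n_0}-\lambda\Gamma r .$$

*Proof.* Use $B=\lfloor n/n_0\rfloor$ frames and pad the rest. Draw independent keys $V_b$. Given these, draw independent $U_b(w)$ for every frame $b$ and message $w$. Let $\pi$ be the law of $(M_0,1_{\mathcal G})$.

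A sequence $(m_b,\epsilon_b)_{b\le B}$ in the support of $\pi^B$ with $\sum m_b\le M$ cuts a prefix of the output into segments. When $\epsilon_b=1$, let $z_b$ be the first $h$ symbols of segment $b$. The score of $w$ is the sum, over these sequences, of
$$\prod_b\pi(m_b,\epsilon_b)\prod_{b:\,\epsilon_b=1}q(V_b,U_b(w),z_b).$$
The score of a wrong message has mean at most $1$.

For the sent message, keep only the true sequence. The logarithm of the first product is $-BH(\pi)+o(n)$ in probability, and $H(\pi)\le H(M_0)+\ln2$. Given the earlier frames, the noise segment met by frame $b$ is fixed. Thus
$$\sum_b1_{\mathcal G_b}\big(\ln q_b-E[\ln q_b\mid\mathcal G_b,\text{earlier frames}]\big)$$
is a martingale. The noise segments of frames in which $\mathcal G_b$ holds are disjoint and lie in $[1,M]$. The squared increments therefore sum to at most $4C(B+\Gamma\bar kn)$, and the martingale is $o(n)$ in probability.

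With high probability, these segments have total cost at most $\Gamma M=\Gamma rn+o(n)$. So the true score is at least $e^{nR-o(n)}$ with high probability, uniformly in $N$. Markov's inequality and a union bound show that choosing the largest score achieves every rate below $R$. ∎

We will use the standard estimate $H(M_0)\le\frac12\ln\big(2\pi e(Drn_0+\frac1{12})\big)$.

## IV. Deletion Channels with Substitutions or Erasures

In this section the first stage is the deletion channel with a fixed $d\in(0,1)$. Constants may depend on $d$.

### A. Substitutions

**Theorem 1.** *As $\theta\to0$, $\;C_{\rm sub}(\theta)=(1+o(1))(1-d)\theta^2/2$. The capacity under i.i.d. substitutions of probability $(1-\theta)/2$ has the same asymptotics.*

See Appendix A for the proof. A hard decision turns AWGN into i.i.d. substitutions with $\theta\sim\sqrt{2/\pi}/\sigma$. Together with the usual upper bound, this gives the benchmark for Section V.

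**Corollary 1.** *As $\sigma\to\infty$, the deletion/AWGN capacity lies between $(1-o(1))\frac{1-d}{\pi\sigma^2}$ and $\frac{1-d}{2\sigma^2}$.*

### B. Erasures

Under i.i.d. erasures, the receiver can discard the erased symbols and obtain a deletion channel with survival probability $(1-d)\eta$. By the bound of [18], such a channel has capacity at least $(1-d)\eta/9$ bits. The capacity under i.i.d. erasures is therefore $\Theta(\eta)$. The worst case has smaller order.

**Theorem 2.** *There are $c_1,c_2>0$ such that, for all sufficiently small $\eta$,*
$$\eta\,e^{-c_1(\ln\ln(1/\eta))^2}\le C_{\rm ers}(\eta)\le\frac{c_2\,\eta}{\ln\ln(1/\eta)}.$$

Appendix B proves both bounds. They do not match, and we leave the exact order open.

## V. Synchronization Error Channels with Additive Noise

Define
$$\Psi(D,\sigma)=\frac{\ln^2(1+\sigma\sqrt D)}{D\sigma^4},\qquad\Psi(0,\sigma)=\sigma^{-2}.$$

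**Theorem 3.** *Let $D>0$ and let $\Delta$ be as in Lemma 1. For every $\sigma>0$ there is a stationary ergodic Gaussian noise, of variance less than $\sigma^2$, under which the capacity is at most $5r\Psi(\Delta,\sigma)$. Hence $C_{\rm add}(\sigma)\le5r\Psi(\Delta,\sigma)$.*

**Theorem 4.** *Let $\alpha>0$. There is $c>0$, depending only on $\alpha$ and $\bar k$, such that $C_{\rm add}(\sigma)\ge c\,r\,\Psi(D,\sigma)$ for all $\sigma\ge1$.*

We record two special cases before turning to the proofs.

**Corollary 2.** *There is a universal $c>0$ such that, for the deletion channel with any $0<d<1$ and any $\sigma\ge1$,*
$$c\,\frac{1-d}{d\sigma^4}\ln^2(1+\sigma\sqrt d)\le C_{\rm add}(\sigma)\le5\,\frac{1-d}{d\sigma^4}\ln^2(1+\sigma\sqrt d).$$

**Corollary 3.** *For a fixed channel of Section II-A with $\alpha>0$, as $\sigma\to\infty$, $C_{\rm add}(\sigma)$ is $\Theta(\sigma^{-2})$ if the length $|\xi|$ is constant and $\Theta(\sigma^{-4}\ln^2\sigma)$ otherwise. The second case includes Gallager's insertion/deletion/substitution channel [3] whenever $0<p_d+p_i<1$ and $p_s\ne1/2$.*

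In the constant-length case, the upper bound is the AWGN bound $r/(2\sigma^2)$.

The following heuristic explains the formula and is not used in the proofs. A tone of frequency $F$ keeps its phase for about $1/(DF^2)$ samples. Against noise of spectral level $\Phi$, noncoherent detection then yields a rate of about $1/(DF^2\Phi^2)$. Holding every tone to a rate $R$ takes $\Phi\approx1/(F\sqrt{DR})$. This costs power $1/\sqrt{DR}$ in each of logarithmically many octaves.

### A. Upper Bound

*Proof of Theorem 3.* Put $a=\sigma\sqrt\Delta$, $\epsilon=\ln(1+a)/\sigma^2$ and $\delta=2/(a(2+a))$. Let $N$ be centered Gaussian with spectral density
$$\Phi(\omega)=\frac1{\epsilon\,\big(|1-e^{-\mathrm ig\omega}|+\delta\big)}.$$
It is ergodic. Since $\sin(\omega/2)>\omega/\pi$ on $(0,\pi)$, its variance is
$$\frac1{\pi\epsilon}\int_0^\pi\frac{d\omega}{2\sin(\omega/2)+\delta}<\frac{\ln(1+2/\delta)}{2\epsilon}=\sigma^2 .$$

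Let $m=\bar kn$, and let $\Sigma$ and $A$ be the $m\times m$ Toeplitz matrices of $\Phi$ and $1/\Phi$. Cauchy–Schwarz in the frequency domain gives $\langle u,v\rangle^2\le\langle u,\Sigma u\rangle\langle v,Av\rangle$. Taking $v=A^{-1}u$ shows that $\Sigma\succeq A^{-1}$. So $Z$ can be simulated from $M$ and $Y+N'$, where $N'\sim\mathcal N(0,A^{-1})$. Therefore
$$I(X;Z)\le\ln(m+1)+\max_x\mathrm{KL}(P_{Y+N'|x}\,\|\,P_{N'}).$$

Fix $x$ and let $Y'$ be an independent copy of $Y$. Jensen's inequality in $N'$ gives
$$\mathrm{KL}(P_{Y+N'|x}\,\|\,P_{N'})=E_{Y,N'}\ln E_{Y'}e^{\langle Y',A(Y+N')\rangle-\frac12\langle Y',AY'\rangle}\le E_Y\ln E_{Y'}e^{\langle Y',AY\rangle}.$$
Let $\mathcal H$ be the real isometry of $\ell^2(\mathbb Z)$ with multiplier $(1-e^{-\mathrm ig\omega})/|1-e^{-\mathrm ig\omega}|$. Then
$$\langle Y',AY\rangle=\epsilon\delta\langle Y',Y\rangle+\langle\epsilon\mathcal HY,\nabla Y'\rangle,\qquad\langle Y',Y\rangle\le M=\|\mathcal HY\|^2 .$$
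Apply Lemma 1 to $Y'$ with $\beta=\epsilon\mathcal HY$. This yields
$$I(X;Z)\le\big(\epsilon\delta+4\epsilon^2/\Delta\big)\,rn+\tfrac32\ln(m+1).$$
Here $\epsilon^2/\Delta=\Psi(\Delta,\sigma)$. Also $\epsilon\delta\le\Psi(\Delta,\sigma)$, because $2a/(2+a)\le\ln(1+a)$. Now use (1). ∎

### B. Lower Bound

The code hops among square waves in a secretly chosen octave. We first take any $\bar D\in[D,\bar k]$ for which $S=\bar D\sigma^2$ is large. In this subsection, $o(1)$ refers to $S\to\infty$, uniformly for given $\alpha$ and $\bar k$.

Set $h=\lceil\bar D\sigma^4\rceil$, $n_0=\lceil2h/r\rceil$ and $\mathcal G=\{M_0\ge h\}$. Then $rn_0\le3h$, and Chebyshev's inequality gives $P(\mathcal G)=1-o(1)$.

The *bands* are the intervals $[F,2F]$ with $F$ a power of two in $[S^{-0.9},S^{-0.6}]$. There are $J=\Theta(\ln S)$ of them. Let $\ell_0$ be the integer power of two in $\big(\frac1{8\bar D},\frac1{4\bar D}\big]$, and let $C_0=4000$. For each band put
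$$\ell=\frac{\ell_0}{F^2},\qquad\nu^2=\frac{C_0\,\ell\sigma^2}{FJ},\qquad\rho=\frac{\ell^2}{\nu^2}.$$
For large $S$, $\ell$ is an integer. The five quantities
$$F,\qquad\rho,\qquad\frac1{F\ell},\qquad\frac\ell h,\qquad\frac{\sqrt{\bar Dh}}\ell$$
are all $o(1)$. Moreover, $\rho^2/\ell=\ell_0J^2/(C_0^2\sigma^4)$ is the same for every band.

The key selects a uniform band and a uniformly shifted partition of $\mathbb Z$ into intervals of length $\ell$. The intervals contained in $[1,h]$ are the *windows*. For each window $W=(a,a+\ell]$, draw $\omega\in[F,2F]$ and $\varphi\in[0,2\pi]$ uniformly and independently, and send
$$x_i=\operatorname{sgn}\cos(\omega ri+\varphi)\qquad\text{for }a<ri\le a+\ell.$$
The remaining inputs are independent uniform signs. Given the key and all frequencies, the law of the input is invariant under $x\mapsto-x$. Write $\hat z_W(\omega)=\sum_{j\in W}z_je^{-\mathrm i\omega j}$.

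**Lemma 3.** *For large $S$, given the key and the frequency $\omega$ of $W$, we have $E\big[|\hat Y_W(\omega)|\,\big|\,\mathcal G\big]\ge\alpha\ell/4$.*

*Proof.* The inputs assigned to $W$ form an interval $(i_0,i_1]$. Let $A=\sum_{\tau_{i_0}<j\le\tau_{i_1}}Y_je^{-\mathrm i\omega j}$. Then
$$E|\hat Y_W(\omega)-A|\le E|\tau_{i_0}-a|+E|\tau_{i_1}-a-\ell|\le2\big(\sqrt{3\bar Dh}+\bar k\big)=o(\ell).$$
Multiply $A$ by $e^{-\mathrm i\varphi+\mathrm i\omega(\tau_{i_0}-ri_0)}$ and take expectations. Since $E[x_ie^{-\mathrm i\varphi}]=\frac2\pi e^{\mathrm i\omega ri}$,
$$E|A|\ge\frac2\pi\,\Big|\sum_{i=i_0+1}^{i_1}Ee^{-\mathrm i\omega(\tau_{i-1}-\tau_{i_0}-r(i-1-i_0))}\Big|\cdot\Big|E\sum_k\xi(k)e^{\mathrm i\omega(r-k)}\Big| .$$
The first sum has at least $\ell/r-1$ terms. Each has real part at least $1-\omega^2\bar D\ell/2\ge1/2$. The last factor is at least $r(\alpha-2F\bar k)$. Thus $E|A|\ge(\alpha/\pi-o(1))\ell$. Since $|\hat Y_W|\le\ell$, conditioning on $\mathcal G$ changes the mean by $o(\ell)$. ∎

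Let $\phi(w)=\sqrt{1+|w|^2}$ on $\mathbb C$, and put $b=\alpha^2/400$ and $t=b\rho/4$. The metric is $q=\prod_Wq_W$, where
$$q_W=\frac{1+t\,\phi(\hat z_W(\omega)/\nu)}{1+t\,E_{\omega'}\phi(\hat z_W(\omega')/\nu)}$$
and $\omega'$ is uniform on the band. It satisfies the normalization and growth conditions of Lemma 2.

**Lemma 4.** *Fix the key and the noise, and let $\zeta_W=E_\omega|\hat N_W(\omega)|^2/\nu^2$. For large $S$,*
$$E[\ln q_W\mid\mathcal G]\ge t^2(1-5\zeta_W).$$

*Proof.* All expectations are conditional on $\mathcal G$. The eigenvalues of the Hessian of $\phi$ are $\phi^{-1}$ and $\phi^{-3}$. So for $|u|\le1$,
$$\frac{|u|^2}{25}\,1_{\{|w|\le1\}}\le\frac{\phi(w+u)+\phi(w-u)}2-\phi(w)\le\frac{|u|^2}2.\tag{5}$$

Let $w=\hat N_W(\omega)/\nu$ and $u=\hat Y_W(\omega)/\nu$. Given $\omega$, the value $w$ is fixed, $u$ is symmetric, and $|u|^2\le\rho\le1$. Lemma 3 gives $E[|u|^2\mid\omega]\ge\alpha^2\rho/16$. By (5) and Markov's inequality,
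$$E\phi(w+u)\ge E\phi(w)+b\rho(1-\zeta_W).$$
Define $w',u'$ in the same way at an independent frequency $\omega'$. Then $w'$ has the law of $w$, and $u'$ is symmetric given $\omega'$. Parseval's identity gives $E|u'|^2\le2\pi\rho/(F\ell)\le b\rho$. By (5),
$$E\phi(w'+u')\le E\phi(w)+b\rho/2.$$
Finally, $E\phi(w+u)^2\le2+\zeta_W$. Using $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$,
$$E\ln q_W\ge tb\rho\big(\tfrac12-\zeta_W\big)-\tfrac{t^2}2(2+\zeta_W)\ge t^2(1-5\zeta_W).\qquad∎$$

The next lemma shows that the noise must divide its power among the bands.

**Lemma 5.** *For $N$ supported on $[1,h]$, let*
$$\mathcal E_F=\int_F^{2F}\frac1\ell\sum_{a\in\mathbb Z}|\hat N_{(a,a+\ell]}(\omega)|^2\,d\omega.$$
*For large $S$, $\;\sum_F\mathcal E_F\le27\|N\|^2$.*

*Proof.* Let $\hat N$ be the Fourier transform of $N$. Let $\mathcal F_\ell$ be the Fejér kernel, which has integral $2\pi$ and satisfies $\mathcal F_\ell(y)\le\pi^2/(\ell y^2)$ for $|y|\le\pi$. By Parseval's identity,
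$$\mathcal E_F=\frac1{2\pi}\int_{-\pi}^\pi|\hat N(\psi)|^2\int_F^{2F}\mathcal F_\ell(\omega-\psi)\,d\omega\,d\psi .$$
For a fixed $\psi$, at most four bands have $\psi\in[F/2,4F]$, and each of their inner integrals is at most $2\pi$. Every other inner integral is at most $4\pi^2F/\ell_0$, and these sum to $o(1)$. Since $8\pi<27$, the claim follows. ∎

*Proof of Theorem 4.* There are at least $h/(2\ell)$ windows. Averaged over the shift, $\sum_W\zeta_W$ is at most $\mathcal E_F/(F\nu^2)$. The number $\kappa=t^2/\ell$ does not depend on the band, so Lemmas 4 and 5 give
$$E[\ln q\mid\mathcal G]\ge\frac\kappa J\sum_F\Big(\frac h2-\frac{5J\mathcal E_F}{C_0\sigma^2}\Big)\ge\kappa\Big(\frac h2-\frac{135\|N\|^2}{C_0\sigma^2}\Big).$$
Apply Lemma 2 with $P(\mathcal G)\ge1/2$, $rn_0\le3h$ and $H(M_0)\le\ln S+O(1)$. We obtain
$$n_0\,C_{\rm add}(\sigma)\ge\frac{\kappa h}8-\ln S-O(1),\qquad\kappa h\ge\frac{b^2J^2}{128\,C_0^2}.$$
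Since $J=\Theta(\ln S)$, there are $S_0\ge3$ and $c'>0$, depending only on $\alpha$ and $\bar k$, such that
$$C_{\rm add}(\sigma)\ge c'\,\frac{r\ln^2S}{\bar D\sigma^4}\qquad\text{whenever }S=\bar D\sigma^2\ge S_0.\tag{6}$$

If $D\sigma^2\ge S_0$, take $\bar D=D$. Otherwise, apply (6) with the larger noise power $S_0\sigma^2$ and with $\bar D=\max(D,\sigma^{-2})\le\bar k$. Then $S\in[S_0,S_0^2]$, so
$$C_{\rm add}(\sigma)\ge c\,r/\sigma^2\ge c\,r\,\Psi(D,\sigma).\qquad∎$$

## VI. Numerical Examples

Divide the upper bound of Corollary 2 by the linear benchmark $(1-d)/(2\sigma^2)$. The ratio depends only on $S=d\sigma^2$ and equals $10\ln^2(1+\sqrt S)/S$.

| $d\sigma^2$ | SNR $1/\sigma^2$ for $d=0.1$ | Ratio |
|---|---|---|
| $10^2$ | $-30$ dB | $0.575$ |
| $10^3$ | $-40$ dB | $0.121$ |
| $10^4$ | $-50$ dB | $0.0213$ |
| $10^6$ | $-70$ dB | $0.00048$ |

By Corollary 1, the AWGN capacity is asymptotically at least $2/\pi$ times the benchmark. The constants in our lower bounds are not optimized and are too small for numerical use.

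## VII. Summary and Conclusions

We compared memoryless noise with the worst independent noise of the same strength, placed after a synchronization error channel. For a fixed deletion channel and strong noise, memoryless substitutions are the worst to first order, while erasures with memory cost an unbounded but subpolynomial factor. For BPSK, colored additive noise reduces the capacity from order $\sigma^{-2}$ to order $\sigma^{-4}\ln^2\sigma$. Gaussian noise of $1/f$ type is the worst additive noise up to a constant factor. The sharp constant for additive noise and the exact order for erasures remain open.

## Appendix A: Proof of Theorem 1

We begin with a form of Lemma 2 used in both appendices. Let $s_j$ be the input index of the $j$-th surviving symbol, with $s_0=0$. Its increments are i.i.d. geometric with mean $1/r$. For large $h$, put $\Lambda=\ln^2h$ and $n_0=\lceil(h+\Lambda\sqrt h)/r\rceil$, and define
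$$\mathcal G=\big\{|r(s_j-s_{j'})-(j-j')|\le\Lambda\sqrt{j-j'}\ \text{ for all }0\le j'<j\le h\big\}.$$
This event is determined by the frame and implies $M_0\ge h$. Bernstein's inequality gives $P(\mathcal G^c)=O(h^{-10})$.

Suppose $\ln q$ is bounded and $E[\ln q\mid\mathcal G]\ge\lambda'\sum_{j\le h}N_j-\gamma'$ for all $N$, with $\lambda',\gamma'\ge0$. Then Lemma 2 gives
$$n_0\,C_{\rm sub}(\theta)\ge\lambda'\big(\theta h-2\Lambda\sqrt h\big)-\gamma'-O(\ln h).\tag{7}$$
The same holds for $C_{\rm ers}(\eta)$ with $\eta$ in place of $\theta$.

Under i.i.d. substitutions, the capacity is at most $r$ times that of the binary symmetric channel, which is $(1+o(1))r\theta^2/2$. By (1), applied with slightly perturbed values of $\theta$, it remains to prove the lower bound on $C_{\rm sub}$.

Put $K=\theta^{-1/100}$ and
$$h=\lceil K^6/\theta^2\rceil,\qquad\ell=\lfloor K^5/\theta\rfloor,\qquad G=\lceil K^4/\theta\rceil,\qquad L=K^{-15}/\theta .$$
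The key specifies a uniformly shifted partition into cells $(a-G,a+\ell+G]$, with $a$ an integer. A cell is used if its window $W=(a,a+\ell]$ lies in $[1,h]$. Its *slot* consists of the inputs $i$ with $ri$ in the cell. On $\mathcal G$ we have $|rs_j-j|\le G$, so every output in $W$ comes from its slot.

Let $\Sigma_W=\sum_{j\in W}N_j$, and let $1_W$ indicate that $\theta\Sigma_W>1/K$. For each window, the key also selects one of two modes. Windows are coded independently, and $q$ is the product of their metrics.

*First mode, with probability $1-1/K$.* The slot is all $+1$ or all $-1$, each with probability $(1-1/K)/2$. Otherwise it is filled with i.i.d. uniform signs. Let $v$ be $\theta\sum_{j\in W}z_j$ clipped to $[-1/K,1/K]$. The metrics in the three cases are
$$e^{v},\qquad e^{-v},\qquad1-(K-1)(\cosh v-1),$$
and their mean is $1$.

In the first two cases, the log-metric is at least $\theta\Sigma_W-K^51_W$. In the third, it is at least $-(1+o(1))Kv^2/2$, and $Ev^2\le\theta^2\ell$.

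*Second mode, with probability $1/K$.* Send $x_i=\chi_{\lceil ri/L\rceil}$, where the $\chi_k$ are fresh uniform signs. Say that the test passes if, for some integer $o$ with $|o|\le G$,
$$\sum_{j\in W}z_j\,\chi_{\lceil(j+o)/L\rceil}\ge\frac1{2K\theta}.$$
For fixed $z$ and $o$, the squared coefficients of the $\chi_k$ sum to at most $2L\ell$. By Hoeffding's inequality, the test passes with probability at most $(2G+1)e^{-K^8/16}\le\theta^3e^{-K^7}$. So $1-\theta^3+e^{K^7}1_{\{\text{pass}\}}$ is a valid metric.

For the transmitted signs, take $o$ nearest to $rs_a-a$. On $\mathcal G$ we have $|rs_j-j-o|\le\Lambda\sqrt\ell+1$ throughout $W$. Hence $Y_j=\chi_{\lceil(j+o)/L\rceil}$ at all but $O(\Lambda\ell^{3/2}/L)=o(1/(K\theta))$ positions. The test therefore passes whenever $1_W=1$, and the log-metric is at least $K^71_W-2\theta^3$.

Average the two modes. The gain $K^61_W$ covers the loss $K^51_W$, so
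$$E[\ln q_W\mid\mathcal G]\ge(1-1/K)^2\,\theta\Sigma_W-(1+o(1))\theta^2\ell/2 .$$
There are at most $h/\ell$ windows. Every position in $[\ell,h-\ell]$ lies in a window with the same probability $\ell/(\ell+2G)$. Thus (7) applies with
$$\lambda'=(1-o(1))\theta,\qquad\gamma'=(1+o(1))\theta^2h/2+O(\theta\ell).$$
The terms $\theta\ell$, $\theta\Lambda\sqrt h$ and $\ln h$ are all $o(\theta^2h)$, and $n_0\sim h/r$. Hence $C_{\rm sub}(\theta)\ge(1-o(1))r\theta^2/2$. ∎

## Appendix B: Proof of Theorem 2

### A. Upper Bound

Let $g_1=2$ and $g_{k+1}=g_k^6$. Let $J$ be the largest index with $g_J\le1/(2\eta)$, so that $J=\Theta(\ln\ln(1/\eta))$. Cut the output positions into blocks of length $g_J^2$.

Independently for each block, choose type $k\le J$ with probability $2\eta g_k/J$. In that case, keep only the positions in a uniformly chosen residue class modulo $g_k$. With the remaining probability, erase the whole block. Each position is kept with type $k$ with probability $2\eta/J$. The kept fraction tends to $2\eta$, so (1) applies.

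Extend $X$ by an infinite constant sequence. Let $m$ be the least multiple of $g_J^2$ that is at least $n$, and let $Y^*$ list the kept symbols among the first $m$ outputs. Then
$$I(X;Z)\le\ln(n+1)+H(Y^*\mid N)-H(Y^*\mid N,X).$$
Define $\phi_j(t)=H(Y_j\mid X,s_{j-t})$, with $s_i=0$ for $i\le0$. By the Markov property, this equals $H(Y_j\mid X,s_1,\dots,s_{j-t})$. It is therefore nondecreasing in $t$.

Fix $N$. In each block of type $k$, split the kept positions into groups of $g=g_k$ consecutive ones. By the chain rule, a group $R$ contributes at least
$$\sum_{j\in R}\phi_j(g)-\ln2\tag{8}$$
to the entropy of $Y^*$ given $X$.

Next we bound $H(Y_R)$ for a group whose last position is $j_1>g^6$. Let $p_j=P(Y_j=1\mid X,s_{j_1-g^6})$, and let $\bar p$ be the average of the $p_j$ over $R$. Describe $Y_R$ by its number of ones and then by their positions. Concavity of the binary entropy $h_b$ gives
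$$H(Y_R)\le\ln(g+1)+g\,Eh_b(\bar p).$$

The likelihood ratio of the law of $s_{t+1}$ to that of $s_t$, at the point $s$, is $r(s-t)/(dt)$. Its variance is $1/(dt)$, so the two laws are within total variation $1/(2\sqrt{dt})$. The positions of $R$ differ by less than $g^2$ and lie at least $g^6/4$ beyond $j_1-g^6$. Hence $|p_j-\bar p|\le1/(g\sqrt d)$. Also, $Eh_b(p_j)\le\phi_j(g^6)$ by monotonicity. It follows that
$$H(Y_R)\le\sum_{j\in R}\phi_j(g^6)+O(\ln g).\tag{9}$$

The number of groups excluded from (9) is bounded independently of $n$. Subtract (8) from (9), sum over the groups and average over $N$:
$$I(X;Z)\le o(n)+\frac{2\eta}J\sum_{j\le m}\sum_{k\le J}\Big[\phi_j(g_{k+1})-\phi_j(g_k)+O\Big(\frac{\ln g_k}{g_k}\Big)\Big].$$
The differences telescope to at most $\ln2$, and the error terms have a bounded sum. Thus $C_{\rm ers}(\eta)=O(\eta/J)$.

### B. Lower Bound

Take $h=\lceil\eta^{-3}\rceil$, with $\Lambda$, $n_0$ and $\mathcal G$ as in Appendix A. Put $L_1=\Lambda^5$ and $L_{k+1}=L_k^{3/2}$. Now let $J$ be the least index with $L_{J+1}\ge h$, so that $J=O(\ln\ln h)$.

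The receiver sees the set $A\subseteq[1,h]$ of unerased positions. Form $A_k$ by scanning $A$ from the left and keeping each point that is at least $2L_k$ beyond the last point kept. With $n_k=|A_k|$, we have $n_1\ge|A|/(3L_1)$ and $n_{J+1}\le1$.

The key selects a level $k\le J$, with probability $w_k$ proportional to $\Lambda^k$, and a uniform shift $u\in[0,L_k)$. Send $x_i=\chi_{\lceil(ri+u)/L_k\rceil}$, where the $\chi$'s are i.i.d. uniform signs.

A *guess* assigns an index $\hat s_{j'}\in[1,n_0]$ to each $j'\in A_{k+1}$. For $j\in A_k$, let $j'$ be the last point of $A_{k+1}$ not after $j$, and predict the index
$$\kappa(j)=\big\lceil(r\hat s_{j'}+j-j'+u)/L_k\big\rceil .$$
The guess scores $\prod_{j\in A_k}\big(1+\frac12z_j\chi_{\kappa(j)}\big)$ if the predicted indices are distinct, and $1$ otherwise. Let $q$ be the average score over all $n_0^{\,n_{k+1}}$ guesses. For fixed $z$, its mean over $\chi$ is $1$.

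On $\mathcal G$, the correct guess predicts each $rs_j$ within $\Lambda\sqrt{2L_{k+1}}\le L_k/20$. The values $rs_j$, for $j\in A_k$, are at least $2L_k-\Lambda\sqrt{2L_k}$ apart. So the predicted indices are distinct, and each is correct with probability at least $19/20$ over $u$. Since $\frac{19}{20}\ln\frac32-\frac1{20}\ln2>\frac13$,
$$E[\ln q\mid\mathcal G,k]\ge\frac{n_k}3-n_{k+1}\ln n_0\ge\frac{n_k-\Lambda n_{k+1}}3 .$$
The average over $k$ telescopes, because $w_{k+1}=\Lambda w_k$. Using $w_1\ge\Lambda^{-J}$,
$$E[\ln q\mid\mathcal G]\ge\frac{w_1n_1-\Lambda w_Jn_{J+1}}3\ge\frac{\Lambda^{-J-5}}9\,|A|-\Lambda .$$
Since $|A|=\sum_{j\le h}N_j$, the bound (7) applies with $\gamma'=\Lambda$ and $\lambda'=\Lambda^{-J-5}/9=e^{-O((\ln\ln h)^2)}$. For small $\eta$ it gives $C_{\rm ers}(\eta)\ge r\lambda'\eta/3$. ∎
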